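# Private Objective Perturbation without Successive Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the privacy theorem of Kifer, Smith and Thakurta (2012) for *objective perturbation* with a nondifferentiable regularizer and a hard convex constraint.

(a) The proof is one change of variables between noise vectors. It needs no smoothing, penalty functions or limit theorem. It gives the $\epsilon$-privacy statement exactly as published. It gives the Gaussian $(\epsilon,\delta)$ statement, with the published constants, when the rank-one condition on the Hessian holds on all of $\mathbb R^p$, as the original argument also requires.

(b) The published Gaussian statement imposes the rank condition only on the constraint set. We show that it is false in that form. It becomes true if the quadratic regularization is increased by a factor of $O(\log(2/\delta)+\epsilon)$, and the logarithm is necessary.

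## 1. Introduction

**Problem Setting** A dataset $\mathcal D=\{d_1,\dots,d_n\}$ defines the convex program

$$\min_{\theta\in\mathbb F}\ \sum_{i=1}^n\ell(\theta;d_i)+r(\theta).$$

Throughout, $\mathbb F\subseteq\mathbb R^p$ is nonempty, closed and convex, and $r:\mathbb R^p\to\mathbb R$ is convex. Each loss $\ell(\cdot;d):\mathbb R^p\to\mathbb R$ is convex and twice continuously differentiable. We omit the usual factor $1/n$, which does not affect minimizers. Norms are Euclidean for vectors and operator norms for matrices.

**Differential privacy** We want to release an approximate solution while protecting each record. Two datasets are *neighbors* if one is obtained from the other by adding a record.

**Definition 1 (Differential privacy; Dwork et al., 2006a,b)** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal D')\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(\mathcal D)\in\mathcal O]+\delta$ for every ordered pair of neighbors $\mathcal D,\mathcal D'$ and every Borel set $\mathcal O$.*

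**Related Work** Objective perturbation adds a random linear term to the objective. It is due to Chaudhuri and Monteleoni (2008) and Chaudhuri et al. (2011), who treat smooth unconstrained problems by comparing output densities.

With a constraint or a nondifferentiable regularizer, the output need not have a density. Kifer et al. (2012, Theorem 2), henceforth KST, handle this in four stages. They analyze the smooth case, prove a limit theorem for privacy, approximate $r$ by convolutions, and approximate $\mathbb F$ by penalties. Each approximation needs its own proof that minimizers converge. This is the only previous route we know to the general theorem, and Cortild and Cartis (2026) still follow it for their quadratic variant of the mechanism.

Redberg et al. (2023) and Agarwal et al. (2023) found a gap in KST's Gaussian analysis: a gradient evaluated at the output is treated as independent of the noise. Redberg et al. repair it for unconstrained generalized linear models with smooth regularizers, using the fact that the gradients of one loss have a fixed direction. Their bound for other losses depends on the dimension. Our Gaussian step uses their observation. We reach it through Lemma 5, which is the convex case of the cylinder theorem of Hartman and Nirenberg (1959) and which we prove directly.

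Pairing noise vectors that produce the same output is an old idea. It appears in Chaudhuri and Monteleoni (2008) and, for discrete domains, in Neel et al. (2020). The preprint of Chaudhuri and Sarwate (2009), of which we have seen only excerpts, considers such a pairing for nondifferentiable regularizers, although the later journal paper assumes differentiability. Tian Harris et al. (2016) use changes of variables for nonsmooth randomized programs in selective inference. Lipschitz dependence of a strongly convex minimizer on a linear term is classical (Moreau, 1965).

### 1.1. Our Contributions

**A Direct Privacy Proof** We observe that the pairing of noise vectors is a Lipschitz map whose derivative is a rank-one perturbation of the identity, whatever $r$ and $\mathbb F$ may be. The noise always has a density, so the whole comparison can be made between noise vectors. One calculation then replaces all four stages of KST, and it treats adding and removing a record together. Appendix A contains the entire proof.

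**The Scope of the Gaussian Statement** KST state their hypotheses on $\mathbb F$. Their proof passes through unconstrained problems and so uses all the hypotheses on $\mathbb R^p$. Our proof needs nothing outside $\mathbb F$ for Gamma noise, and only the rank condition for Gaussian noise. This is our one departure from the printed statement, and a counterexample shows that some departure is unavoidable. We also prove a corrected Gaussian statement under exactly the printed hypotheses on the loss.

**Structure of this paper** Section 2 states our tool and the privacy theorem, which are proved in Appendix A. Section 3 states the counterexample and the correction, which are proved in Appendix B. Appendix C contains two optional supplements.

## 2. Privacy of Constrained Objective Perturbation

### 2.1. Tool: A change of variables between noise vectors

**Theorem 1 (Noise Matching)** *Let $J,J':\mathbb R^p\to\mathbb R$ be $\Delta$-strongly convex, with $\Delta>0$. Suppose that $h=J'-J$ is twice continuously differentiable, and that on $\mathbb F$ its Hessian has rank at most one and norm at most $\lambda$. Define*

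$$T(b)=\arg\min_{\theta\in\mathbb F}J(\theta)+\langle b,\theta\rangle,\qquad T'(b)=\arg\min_{\theta\in\mathbb F}J'(\theta)+\langle b,\theta\rangle,\qquad u(b)=\nabla h(T'(b)).$$

*If $b$ has a Borel density $\nu$, then for all $\alpha\ge0$ and all Borel sets $\mathcal O$,*

$$\Pr[T'(b)\in\mathcal O]\le\Big(1+\frac\lambda\Delta\Big)e^{\alpha}\Pr[T(b)\in\mathcal O]+\Pr\big[\nu(b)>e^{\alpha}\nu(b+u(b))\big].$$

The proof is in Appendix A.1. Shifting the noise by $\nabla h(\theta)$ cancels the change of objective to first order at $\theta$, and so keeps $\theta$ optimal. The shift varies in only one direction at each point, so it expands volume by a factor of at most $1+\lambda/\Delta$.

### 2.2. Application: The privacy theorem

The following hypotheses and mechanism are those of KST. Fix $\epsilon,\zeta,\lambda>0$ and $0<\delta<1$.

**Assumption 1** *For every record $d$ and every $\theta\in\mathbb F$: (i) $\|\nabla\ell(\theta;d)\|\le\zeta$, (ii) $\|\nabla^2\ell(\theta;d)\|\le\lambda$, and (iii) $\nabla^2\ell(\theta;d)$ has rank at most one.*

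---

**Algorithm 1** Objective perturbation

**Require:** a dataset $\mathcal D$ and a fixed parameter $\Delta\ge2\lambda/\epsilon$.

1. Draw $b$ from the Gamma density $\nu_1(b)\propto e^{-\epsilon\|b\|/(2\zeta)}$, or from the density $\nu_2$ of $\mathcal N(0,\sigma^2I)$, where $\sigma^2=\zeta^2(8\log\frac2\delta+4\epsilon)/\epsilon^2$.
2. **Return** the minimizer over $\mathbb F$ of $J_{\mathcal D}(\theta)+\langle b,\theta\rangle$, where
$$J_{\mathcal D}(\theta)=\sum_{d\in\mathcal D}\ell(\theta;d)+r(\theta)+\frac\Delta2\|\theta\|^2.$$

---

**Theorem 2 (Privacy of Objective Perturbation)** *Under Assumption 1:*

1. *With density $\nu_1$, Algorithm 1 is $(\epsilon,0)$-differentially private.*
2. *With density $\nu_2$, Algorithm 1 is $(\epsilon,\delta)$-differentially private, provided that the rank condition (iii) holds at every $\theta\in\mathbb R^p$.*

The proof, in Appendix A.2, applies Theorem 1 with $\alpha=\epsilon/2$. For Gamma noise the last term is zero. For Gaussian noise, $u$ takes values in a fixed segment, and a tail bound at the two endpoints suffices.

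**Example 1** *Every loss of the form $f(\langle x,\theta\rangle;y)$ satisfies (iii) on all of $\mathbb R^p$. Conditions (i) and (ii) are needed only on $\mathbb F$. Both parts therefore apply to least squares and the Lasso with bounded data and bounded $\mathbb F$, although the squared loss has unbounded gradient on $\mathbb R^p$.*

## 3. Gaussian Noise under the Printed Hypotheses

KST's Theorem 2 asserts part 2 under Assumption 1 alone. That assertion is false.

**Theorem 3 (Counterexample)** *Suppose $\delta<(1-e^{-\epsilon})e^{-8\epsilon\Delta/\lambda}$. For all sufficiently large $p$, there is an instance satisfying Assumption 1 on which Algorithm 1 with density $\nu_2$ is not $(\epsilon,\delta)$-differentially private. In particular, the choice $\Delta=2\lambda/\epsilon$ fails whenever $\delta<(1-e^{-\epsilon})e^{-16}$.*

The instance, given in Appendix B.1, is a simplex with a loss that curves in a different direction near each vertex. More regularization restores privacy, with the same noise and no dependence on $p$.

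**Theorem 4 (Corrected Gaussian Guarantee)** *Under Assumption 1 alone, Algorithm 1 with density $\nu_2$ is $(\epsilon,\delta)$-differentially private if $\Delta\ge\lambda(8\log\frac2\delta+4\epsilon)/\epsilon$.*

The proof is in Appendix B.2. By Theorem 3, privacy in all dimensions requires $\Delta\ge\frac{\lambda}{8\epsilon}\log\frac{1-e^{-\epsilon}}\delta$. So for each $\epsilon$ and all sufficiently small $\delta$, Theorem 4 is optimal up to an absolute constant.

## Appendix A. The Privacy Proof

We use the textbook change of variables formula (Evans and Gariepy, 1992, Sections 3.1 and 3.3). A Lipschitz map $S:\mathbb R^p\to\mathbb R^p$ is differentiable almost everywhere. For every Borel set $A$ and Borel function $f\ge0$, the set $S(A)$ is Lebesgue measurable and

$$\int_{S(A)}f\ \le\ \int_Af(S(b))\,|\det\nabla S(b)|\,db,\tag{1}$$

with equality if $S$ is injective. Appendix C.1 shows how to prove Theorems 1 and 2 without even this citation.

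### A.1. Proof of Theorem 1

**Step 1: $T$ is Lipschitz.** By strong convexity, the minimizers $\theta=T(b)$ and $\tilde\theta=T(\tilde b)$ exist, are unique, and satisfy

$$J(\tilde\theta)+\langle b,\tilde\theta\rangle\ \ge\ J(\theta)+\langle b,\theta\rangle+\tfrac\Delta2\|\tilde\theta-\theta\|^2.$$

Adding the same inequality with the roles exchanged gives $\Delta\|\tilde\theta-\theta\|^2\le\langle b-\tilde b,\tilde\theta-\theta\rangle$. So $T$ is $1/\Delta$-Lipschitz, and likewise $T'$.

**Step 2: The Jacobian.** Define

$$S(b)=b-\nabla h(T(b)).$$

This map is Lipschitz, because $\nabla h$ is $\lambda$-Lipschitz on the convex set $\mathbb F$. Wherever $T$ is differentiable, $\nabla S(b)=I-\nabla^2h(T(b))\,\nabla T(b)$. The subtracted matrix has rank at most one and norm at most $\lambda/\Delta$. Hence $|\det\nabla S|\le1+\lambda/\Delta$ almost everywhere, and (1) gives

$$\int_{S(A)}\nu\ \le\ \Big(1+\frac\lambda\Delta\Big)\int_A\nu(S(b))\,db\qquad\text{for every Borel set }A.\tag{2}$$

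**Step 3: Matching the noise.** Given $c\in\mathbb R^p$, put $\theta=T'(c)$ and $b=c+u(c)=c+\nabla h(\theta)$. The convex functions $J'+\langle c,\cdot\rangle$ and $J+\langle b,\cdot\rangle$ differ by $h-\langle\nabla h(\theta),\cdot\rangle$, whose gradient vanishes at $\theta$. So they have the same one-sided directional derivatives at $\theta$. A convex function is minimized over $\mathbb F$ at $\theta$ exactly when these derivatives are nonnegative toward every point of $\mathbb F$. Therefore

$$T(b)=T'(c)\qquad\text{and}\qquad S(b)=c.$$

**Step 4: Integration.** Let $A=\{b: T(b)\in\mathcal O,\ \nu(S(b))\le e^\alpha\nu(b)\}$. By Step 3, $S(A)$ contains every $c$ with $T'(c)\in\mathcal O$ and $\nu(c)\le e^\alpha\nu(c+u(c))$. By (2), the probability of $S(A)$ is at most $(1+\lambda/\Delta)e^\alpha\Pr[T(b)\in\mathcal O]$. The remaining $c$ with $T'(c)\in\mathcal O$ are counted by the last term in the theorem. ∎

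### A.2. Proof of Theorem 2

The Gaussian case uses one lemma.

**Lemma 5** *If $\ell:\mathbb R^p\to\mathbb R$ is convex and twice continuously differentiable, and its Hessian has rank at most one everywhere, then all its gradients lie on one affine line.*

**Proof** Suppose three gradients $g_1,g_2,g_3$ are not collinear, and let $g$ be their average. The vectors $g_i-g$ span a plane $V$ and sum to zero, so $\max_i\langle g_i-g,\theta\rangle>0$ for all nonzero $\theta\in V$. By convexity, for some constant $C$,

$$f(\theta):=\ell(\theta)-\langle g,\theta\rangle\ \ge\ \max_i\langle g_i-g,\theta\rangle-C.$$

Thus $f>f(0)+1$ on a circle in $V$ centered at $0$ with large radius $\rho$. The minimum of $f(\theta)-\|\theta\|^2/\rho^2$ over the enclosed disc is then attained in its interior. At that point $\nabla^2\ell$ is positive definite on $V$, so it has rank at least two, a contradiction. ∎

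**Proof of Theorem 2** Let $\mathcal D,\mathcal D'$ be neighbors, in either order. Apply Theorem 1 with $J=J_{\mathcal D}$, $J'=J_{\mathcal D'}$ and $\alpha=\epsilon/2$. Here $h=\pm\ell(\cdot;d)$ for a single record $d$, so $\|u\|\le\zeta$. Since $1+\lambda/\Delta\le e^{\epsilon/2}$, it remains only to bound the probability of

$$\mathrm{BAD}=\{b:\nu(b)>e^{\epsilon/2}\nu(b+u(b))\}.$$

*Part 1.* For $\nu_1$, the set BAD is empty by the triangle inequality.

*Part 2.* For $\nu_2$, membership in BAD means $2\langle b,u(b)\rangle+\|u(b)\|^2>\epsilon\sigma^2$. With $\tau=(\epsilon\sigma^2-\zeta^2)/2>0$, we get

$$\mathrm{BAD}\subseteq\{b:\langle b,u(b)\rangle>\tau\},\qquad \frac{\tau^2}{2\sigma^2\zeta^2}\ \ge\ \frac{\epsilon^2\sigma^2}{8\zeta^2}-\frac\epsilon4\ \ge\ \log\frac2\delta.\tag{3}$$

By Lemma 5, $u$ takes values in the intersection of a fixed line with the ball of radius $\zeta$ about $0$. This is a segment whose endpoints $v_1,v_2$ do not depend on $b$, and $\langle b,u(b)\rangle\le\max_i\langle b,v_i\rangle$. Each $\langle b,v_i\rangle$ is a centered Gaussian with variance at most $\sigma^2\zeta^2$. Hence $\Pr[\mathrm{BAD}]\le2e^{-\tau^2/(2\sigma^2\zeta^2)}\le\delta$. ∎

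## Appendix B. The Counterexample and the Correction

### B.1. Proof of Theorem 3

**Step 1: The instance.** Let $a=4\epsilon\sigma/(\lambda\sqrt{2\log p})$. Take $r=0$, records $d\in\{0,1\}$, and

$$\mathbb F=\Big\{\theta\ge0:\sum_i\theta_i=2a\Big\},\qquad \ell(\theta;d)=\frac{d\lambda}{6a}\sum_{i=1}^p\max(\theta_i-a,0)^3.$$

The loss is convex and twice continuously differentiable on $\mathbb R^p$. On $\mathbb F$, at most one coordinate exceeds $a$ and none exceeds $2a$. So on $\mathbb F$ the Hessian has rank at most one and norm at most $\lambda$, and the gradient has norm at most $\lambda a/2$. Since $a\to0$, Assumption 1 holds for large $p$.

**Step 2: The event.** Let $\mathcal D_0=\{0\}$ and $\mathcal D_1=\{0,1\}$, and let $\mathcal O$ be the set of vertices of $\mathbb F$. The vertex $2ae_i$ is optimal exactly when the $i$-th partial derivative of the perturbed objective is smallest there. For $\mathcal D_k$, this condition is

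$$b_i+2a\Delta+k\lambda a/2\le b_j\qquad\text{for all }j\ne i.$$

Put $Z=-b/\sigma$ and $s=8\epsilon\Delta/\lambda$. The output on $\mathcal D_k$ lies in $\mathcal O$ exactly when the largest coordinate of $Z$ exceeds all the others by at least $w=(s+2k\epsilon)/\sqrt{2\log p}$. Call the probability of this event $P_k$.

**Step 3: The probabilities.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The maximum $M=\max_{i\le p}Z_i$ has density $p\varphi\Phi^{p-1}$, so

$$P_k=p\int\varphi(x+w)\Phi(x)^{p-1}\,dx=\mathbb E\,e^{-wM-w^2/2}.$$

As $p\to\infty$, we have $w\to0$ and, by the standard normal tail estimates, $M/\sqrt{2\log p}\to1$ in probability. For $w\le1$, the quantity inside the expectation is at most $1+e^{-Z_1}$. Dominated convergence gives $P_k\to e^{-s-2k\epsilon}$. Therefore

$$P_0-e^\epsilon P_1\ \longrightarrow\ e^{-s}(1-e^{-\epsilon})\ >\ \delta,$$

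and privacy fails for all large $p$. ∎

### B.2. Proof of Theorem 4

The proof of Theorem 2, up to and including (3), uses only Assumption 1. So it suffices to show that $\Pr[\mathrm{BAD}]\le\delta$.

Put $t=\tau/\zeta^2\le(4\log\frac2\delta+2\epsilon)/\epsilon$, so that $t\lambda/\Delta\le1/2$. Then $tu$ is $\frac12$-Lipschitz. As in Step 2 of Appendix A.1, its derivative has rank at most one almost everywhere. Hence $R(b)=b-tu(b)$ is Lipschitz and injective, and $|\det\nabla R|\ge1/2$ almost everywhere. For $b\in\mathrm{BAD}$, (3) gives

$$\frac{\nu_2(R(b))}{\nu_2(b)}=\exp\Big(\frac{2t\langle b,u(b)\rangle-t^2\|u(b)\|^2}{2\sigma^2}\Big)\ \ge\ \exp\Big(\frac{\tau^2}{2\sigma^2\zeta^2}\Big)\ \ge\ \frac2\delta.$$

By the equality case of (1),

$$1\ \ge\ \int_{R(\mathrm{BAD})}\nu_2\ \ge\ \frac12\cdot\frac2\delta\,\Pr[\mathrm{BAD}].\qquad∎$$

## Appendix C. Supplements

### C.1. An elementary proof of inequality (2)

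This argument can replace Step 2 of Appendix A.1, and it never differentiates $T$. Write $\kappa=\lambda/\Delta$ and let vol denote Lebesgue outer measure. It suffices to show that $\operatorname{vol}S(A)\le(1+\kappa)\operatorname{vol}A$ for Borel $A$. Indeed, $S(A)$ is then measurable, since $A$ is the union of a $\sigma$-compact set and a null set. Applying the bound to $\{b\in A:\nu(S(b))>t\}$ and integrating over $t>0$ gives (2).

Fix $\eta\in(0,1)$. Since $\nabla^2h$ is continuous and $T$ is Lipschitz, each point $b_0$ has an open neighborhood $U$ on which, with $H=\nabla^2h(T(b_0))$,

$$S(b)-S(\tilde b)=b-\tilde b-H\big(T(b)-T(\tilde b)\big)+\xi,\qquad\|\xi\|\le\eta^2\|b-\tilde b\|.$$

Countably many such neighborhoods cover $\mathbb R^p$, so after splitting $A$ we may assume $A\subseteq U$. Choose orthonormal coordinates whose first axis contains the range of $H$.

An axis-parallel box in $U$ with sides $s,\eta s,\dots,\eta s$ has diameter at most $(1+p\eta)s$. Its image under $S$ therefore lies in a box with first side $s+(\kappa+\eta^2)(1+p\eta)s$ and other sides $\eta s+\eta^2(1+p\eta)s$. So its volume grows by a factor of at most $1+\kappa+O_{p,\kappa}(\eta)$. Every open subset of $U$ is a countable disjoint union of half-open boxes of this shape, so outer regularity gives the same factor for $A$. Now let $\eta\to0$. ∎

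### C.2. The limit theorem

We have not used KST's limit theorem (their Theorem 1). For completeness, we note that it follows from a standard weak convergence argument.

Suppose $\mathcal A_i(\mathcal D)=\phi^i(\mathcal D,b)\in\mathbb R^p$ are $(\epsilon,\delta)$-differentially private and converge pointwise to $\mathcal A(\mathcal D)=\phi(\mathcal D,b)$. For a nonempty closed set $C$, let $f_k=\max(0,1-k\operatorname{dist}(\cdot,C))$. Integrating the privacy inequality over the superlevel sets of $f_k$ gives

$$\mathbb Ef_k(\mathcal A_i(\mathcal D'))\le e^\epsilon\,\mathbb Ef_k(\mathcal A_i(\mathcal D))+\delta.$$

Let $i\to\infty$ and then $k\to\infty$. By bounded convergence, $\mathcal A$ satisfies the privacy inequality for $C$. Inner regularity extends it to all Borel sets, so $\mathcal A$ is $(\epsilon,\delta)$-differentially private. ∎
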